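# Building a tree from quartet splits loses one log in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many methods for inferring evolutionary trees reduce a distance matrix to one split per quartet and then assemble the splits. Erdős, Steel, Székely and Warnow showed that this reduction costs nothing in $L_\infty$ error tolerance when all edges are long. We determine its worst-case cost when edges may be short.

Suppose the distances between $n$ species are within $\delta$ of a tree metric. From the distances one can build a tree that displays every quartet split whose middle path is longer than $8\delta$. We show that from the four-point splits the best possible threshold is $\Theta(\delta\log n)$, and the best possible approximation ratio for the $L_\infty$-nearest tree is $\Theta(\log n)$. The lower bounds allow randomization, unlimited computation, the rank order of the distances, and any fixed finite set of affine tests on each quartet. A polynomial time method attains both bounds. For deterministic methods that assemble $s$-leaf trees whose poorly separated quartets may be resolved arbitrarily, the loss factor is $(2+o(1))\log n/\log s$ when $s\to\infty$ and $s=n^{o(1)}$.

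## 1 Introduction

A common way to estimate a large evolutionary tree is to estimate its four-leaf subtrees and combine them. The first step discards numerical information, and it is natural to ask how much accuracy goes with it.

Erdős, Steel, Székely and Warnow [11, Section 3] compared methods by the $L_\infty$ error they tolerate. If the input distances are within $\delta$ of the path distances in a binary tree, then:

1. the Naive Method, which reads only the four-point splits, recovers the tree when all internal edges are longer than $2\delta$;
2. an exact algorithm for the $L_\infty$-nearest tree does so when they are longer than $4\delta$;
3. the 3-approximation algorithm of Agarwala *et al.* [2] does so when they are longer than $8\delta$.

They suggested that this might reflect a limitation of the nearest tree approach, and their Witness-Antiwitness Method (WAM) works from quartet splits. Among the improvements they asked for were ways to handle slightly inconsistent splits and non-binary trees. Both needs arise when some edges are shorter than the error.

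In that situation the whole tree cannot be recovered. In a densely sampled tree there may be no long edge at all. One can still ask for every quartet whose two pairs are separated by a long *path*. The argument for item 3 gives this at once for all paths longer than $8\delta$. We show that the comparison above is then reversed, by an unbounded factor:

1. Any method that chooses its tree from the four-point splits, the rank order of the distances, and a fixed finite set of further affine tests on quartets can be made to miss a quartet with a middle path of length $\Omega(\delta\log n)$. However its edge lengths are then fitted, its error is $\Omega(\log n)$ times that of the nearest tree (Theorem 1). This covers every modification of WAM that reads the same information.
2. A polynomial time method reading only the splits matches both bounds up to a constant factor. It also keeps every edge longer than $2\delta$ (Theorem 2 and Corollary 1).
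3. The logarithm disappears if one test may be tuned to the value of $\delta$ (Theorem 3).
4. Suppose we are given a tree on every $s$ leaves, correct on middle paths longer than $\tau$ and otherwise arbitrary. The best threshold for a deterministic method is $(2+o(1))\tau\log n/\log s$, as $s\to\infty$ with $s=n^{o(1)}$ (Theorem 4).

Later work in this framework has concentrated on the whole tree or on single edges. Neighbor Joining has the same tolerance as the Naive Method for the whole tree [5], and keeps edges longer than $4\delta$ [15]. Two balanced minimum evolution algorithms keep edges longer than $3\delta$ [8]. Buneman's tree, whose topology depends only on the four-point splits, keeps edges longer than $2\delta$ [7, 9]. The method of [10] uses a known error level to handle short edges together with unreliable long distances. By these measures quartet methods are optimal, and we know of no earlier unbounded separation between them and distance methods in this framework.

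Item 4 is an analogue for trees of sorting with imprecise comparisons, where Ajtai *et al.* [4] showed that the error need only double. A constant loss per merge is also known for linkage clustering with imprecise comparisons [1]. The cost of ordinal information for minimum spanning trees is studied in [12]. A logarithm also appears in Gromov's tree approximation lemma [13], and our upper bound adapts his halving argument. His logarithm bounds the distance from a metric to the nearest tree. Our metrics are within $\delta$ of a tree, and the loss comes entirely from the reduction to splits.

Section 2 gives definitions. Section 3 contains the main construction, and Section 4 deduces the lower bound. Section 5 describes the matching method, Section 6 treats larger subtrees, and Section 7 lists open questions.

## 2 Definitions

**Notation.** $X$ is a set of $n$ leaves. Matrices on $X$ are symmetric with zero diagonal, and $\|d-D\|=\max|d_{yz}-D_{yz}|$.

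**(I) Trees.** A tree on $X$ has its leaves labelled bijectively by $X$. It need not be binary. It *displays* the quartet split $ab|ce$ if its $ab$ path and its $ce$ path are vertex-disjoint. The path joining these two is the *middle path*. When a tree is rooted, $\operatorname{lca}(A)$ is the last common ancestor of the leaves in $A$.

**(II) Distances.** A *weighting* gives the edges non-negative lengths, and the resulting matrix of path lengths is a *tree metric*. A *star matrix* has the form $d_{yz}=h_y+h_z$ for $y\ne z$, with real $h_y$. The *indicator* of a bipartition is the matrix with entry 1 for separated pairs and 0 otherwise.

Let $\operatorname{fit}(T,d)$ be the least value of $\|d-D\|$ over all weightings of $T$, and let $\operatorname{opt}(d)=\min_T\operatorname{fit}(T,d)$.

**(III) Margins.** For any matrix $d$ put
$$\mu_d(ab|ce)=\tfrac12\big(\min\{d_{ac}+d_{be},\ d_{ae}+d_{bc}\}-d_{ab}-d_{ce}\big).$$
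The *four-point split* of a quartet is its split of positive margin, if there is one. If $D$ is a weighting of $T$, then $\mu_D$ is the length of the middle path for splits that $T$ displays, and is at most 0 for all others. Clearly
$$|\mu_d-\mu_D|\le 2\|d-D\|. \tag{1}$$
Hence
$$\operatorname{fit}(T,d)\ge\tfrac12\mu_d(ab|ce)\quad\text{if $T$ does not display } ab|ce. \tag{2}$$

The algorithm of [2] returns a tree metric within $3\operatorname{opt}(d)$ of $d$. If $\|d-D\|\le\delta$ for a tree metric $D$, its output is within $4\delta$ of $D$. By (1), its tree displays every split with $\mu_D>8\delta$.

**(IV) Quartet methods.** A *test* is an affine function of six variables. Let $\mathcal F$ be a finite set of tests. The *$\mathcal F$-profile* of $d$ consists of:

- the sign ($-$, $0$ or $+$) of $f(d_{ab},d_{ac},d_{ae},d_{bc},d_{be},d_{ce})$, for every $f\in\mathcal F$ and every ordered quartet $(a,b,c,e)$;
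- the rank order of all the distances.

An *$\mathcal F$-method* is any rule, possibly randomized, that chooses a tree from the profile. We regard the answer *Fail* as the star tree.

The single test $d_{ac}+d_{be}-d_{ab}-d_{ce}$ determines the four-point splits, and the rank order sorts the quartets by width. So the definition covers the Naive Method, the Dyadic Closure Method and WAM with sequential search [11]. It also covers any procedure that maximizes the number of four-point splits displayed. Further tests express fixed cutoffs on width, on margin, or on the tree-likeness score of [14]. Our examples have distances below 5, so finitely many tests also cover the sparse-high search of [11] on them.

## 3 A family of metrics that quartet tests cannot tell apart

We arrange the leaves on a line. Any rooted tree must separate two consecutive leaves at its top vertex. For each leaf $x$ we construct a metric in which $x$ and its successor are strongly grouped together. The difficulty is to keep this metric close to a tree metric while concealing $x$ from every test. The metrics are weighted sums of interval splits, and so are circular in the sense of Bandelt and Dress [6].

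Throughout this section, fix an integer $H\ge2$ and a real $q\in(0,1)$. Put $N=4^H$ and $Y=\{\frac12,\frac32,\dots,N-\frac12\}$.

### 3.1 Blocks, bridges and piers

For $0\le j<H$, the *blocks of level $j$* are the open intervals
$$B(j,p)=(p-4^j,\ p+4^j),$$
where the *centre* $p$ is a multiple of $2\cdot4^j$ in $[0,N]$. Blocks of one level are disjoint and cover $Y$. Their endpoints are odd multiples of $4^j$, so blocks of different levels have no common endpoint. The centre is the only multiple of $2\cdot4^j$ in $B(j,p)$.

A block is a *bridge* if its centre is an endpoint of some block. The centre is then the common endpoint of exactly two blocks, both of the same higher level, which we call the *piers* of the bridge. All other blocks are *free*. Two blocks *cross* if they intersect and neither contains the other.

**Lemma 1** (i) *If two blocks cross, then the one of lower level is a bridge, and the other is one of its piers.*

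(ii) *At least one pier of every bridge is free.*

**Proof.** Crossing blocks have different levels $j<i$. The lower block contains an endpoint of the higher. This endpoint is a multiple of $2\cdot4^j$, so it is the centre of the lower block. This proves (i).

Two piers of level $i$ have consecutive multiples of $2\cdot4^i$ as centres. One is an odd multiple, and such a number is not an endpoint at any level. □

### 3.2 Weights

Choose a *mark* $x\in Y$. We assign a value $v(S)$ to each block, working down from level $H-1$, where all values are 1. Let $S$ have level $j<H-1$.

- **Rule 1.** If the centre of $S$ is the common endpoint of two blocks $B,B'$ of level $j+1$, put $v(S)=\max\{v(B),v(B')\}$.
- **Rule 2.** Otherwise $S$ lies inside a block $B$ of level $j+1$. Put $v(S)=q\,v(B)$ if $S$ is free, has the same centre as $B$, and does not contain $x$. Put $v(S)=v(B)$ in all other cases.

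**Lemma 2** (i) *All values lie in $(0,1]$, and blocks containing $x$ have value 1.*

(ii) *If $P,P'$ are adjacent blocks of one level, then $v(P')\ge q\,v(P)$. If $P$ is a bridge, then also $v(P')\le v(P)$.*

(iii) *The value of a bridge is the larger of the values of its piers.*

(iv) *If $t\in(0,N)$ is an odd multiple of $2\cdot4^j$ and $x\notin B(j,t)$, then $v(B(i,t))\le q^{j-i}$ for all $i\le j$.*

**Proof.** We use downward induction on the level. For (i), if $x\in S$, then $x$ lies in $B$ or $B'$ under Rule 1, and in $B$ under Rule 2. In both cases $v(S)=1$.

Claim (ii) is trivial at the top level. Of two adjacent blocks of level $j<H-1$, exactly one is centred at an odd multiple of $2\cdot4^j$. This block is free, lies off-centre in a block $B$ of level $j+1$, and has value $v(B)$. Let $S$ be the other block.

- If $S$ is concentric with $B$, its value is $v(B)$ or $q\,v(B)$, and is $v(B)$ when $S$ is a bridge.
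- If $S$ is centred at an endpoint of $B$, its value lies in $[v(B),v(B)/q]$, by Rule 1 and the induction hypothesis.

This gives (ii).

Claim (iii) holds by Rule 1 one level below the piers. Rule 2 passes that value unchanged to the lower bridges with the same centre.

In (iv), each $B(i,t)$ with $i<j$ is free, concentric with $B(i+1,t)$, and avoids $x$. So it receives the factor $q$. □

We now perturb the values in favour of lower levels. Put $\gamma_j=(1-q)(3H)^{j-H}$, and give a block $B$ of level $j$ the *weight*
$$w(B)=(1-\gamma_j)\,v(B).$$
The factors $1-\gamma_j$ lie in $(q,1)$ and decrease strictly with $j$. By Lemma 2 (ii) and (iii),
$$w(P)<w(S)<q^{-2}w(P)\quad\text{whenever $P$ is a pier of $S$.} \tag{3}$$

Let $n>N^3$. Place $N^2$ copies of $Y$ and its blocks on the real line, translated by distinct multiples of $2N$. Blocks of different copies are then disjoint. Add $n-N^3$ points to the left of all blocks, and call one of them $\rho$. These $n$ points form the leaf set $X$.

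A *marking* chooses a mark in every copy, and so determines all the weights. It defines the matrix
$$\sigma_{yz}=\sum\{w(B):\ B\text{ contains exactly one of }y,z\}.$$

### 3.3 The blocks that divide a quartet

Take leaves $a<b<c<e$. A block containing exactly two of them contains a consecutive pair. Let $\mathcal U$ be the family of blocks meeting the quartet in $\{a,b\}$ or in $\{c,e\}$. Let $\mathcal V$ be the family meeting it in $\{b,c\}$. These families do not depend on the marking. We write $w(\mathcal U)$ and $w(\mathcal V)$ for their total weights.

**Lemma 3** *Suppose $\mathcal U$ and $\mathcal V$ are both nonempty. We can name them $\mathcal S$ and $\mathcal O$ in some order, and choose an interval $I$ of the form $(r,r/q^2)$ or $(q^2r,r)$, with $2r$ a positive integer, so that $w(\mathcal S)/w(\mathcal O)\in I$ for every marking.*

**Proof.** Every member of $\mathcal U$ crosses every member of $\mathcal V$, so all belong to one copy. Let $S$ be a block of lowest level in $\mathcal U\cup\mathcal V$. Let $\mathcal S$ be its family, let $\mathcal O$ be the other family, and put $k=|\mathcal S|$. By Lemma 1 (i), $\mathcal O$ consists of one or both piers of $S$. There are three cases, and which one occurs does not depend on the marking.

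*Case 1: $\mathcal O=\{P,P'\}$.* Let $p$ be their common endpoint. By Lemma 1 (ii) we may assume that $P$ is free. Each member of $\mathcal S$ crosses $P$, and so has lower level than $P$. It meets both $P$ and $P'$, so it contains $p$ and is therefore centred at $p$. Applying (3) to both piers gives
$$w(\mathcal S)/w(\mathcal O)\in\big(k/2,\ k/(2q^2)\big).$$

*Case 2: $\mathcal O=\{P\}$, and all members of $\mathcal S$ have lower level than $P$.* Each is a bridge with pier $P$. By (3) the ratio lies in $(k,k/q^2)$.

*Case 3: $\mathcal O=\{P\}$, and some member of $\mathcal S$ has higher level than $P$.* Then $P$ is a bridge; let $i$ be its level. Every member of $\mathcal S$ is a pier of $P$ or a bridge with pier $P$. By (3), each has weight greater than $q^2w(P)$. By Lemma 2 (ii) and (iii), each has value at most $v(P)$.

At most two blocks of each level cross $P$, so $k\le2H$ and $\gamma_{i+1}=3H\gamma_i>k\gamma_i$. Since some member of $\mathcal S$ has level at least $i+1$,
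$$w(\mathcal S)\le(k-\gamma_{i+1})\,v(P)<k(1-\gamma_i)\,v(P)=k\,w(P).$$
So the ratio lies in $(q^2k,k)$. □

### 3.4 Every matrix in the family is close to a tree metric

Put $K=3+1/(1-q)$. This constant does not depend on $H$.

**Lemma 4** *For every marking there is a tree metric $\sigma^*$ with $0\le\sigma_{yz}-\sigma^*_{yz}\le2K$ for all $y,z$.*

**Proof.** Let $g(y,z)$ be the total weight of the blocks containing both $y$ and $z$. Then
$$\sigma_{yz}=g(y,y)+g(z,z)-2g(y,z).$$
For $y<z$, let $g^*(y,z)$ be the least value of $g$ on a pair of consecutive leaves in $[y,z]$. Since blocks are intervals, $g^*\ge g$.

Build a rooted tree as follows. Cut the sequence of leaves at a consecutive pair minimizing $g$, give the corresponding vertex that minimum as its depth, and recurse on both parts. Give leaf $y$ the depth $g(y,y)$. Depths do not decrease away from the root, so their differences define a weighting. Its tree metric is
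$$\sigma^*_{yz}=g(y,y)+g(z,z)-2g^*(y,z).$$
It remains to show that $g^*(y,z)-g(y,z)\le K$.

If $y$ and $z$ are not in the same copy, both terms vanish. So let $y<z$ lie in $Y$, with mark $x$. For any integer $t\in(y,z)$, the difference is at most the total weight of the blocks that contain $t$ but not both $y$ and $z$. There is at most one such block on each level, and each has an endpoint in $(y,z)$.

Let $j\ge0$ be largest such that $(y,z)$ contains an odd multiple $t$ of $2\cdot4^j$ with $x\notin B(j,t)$, and use this $t$. If there is no such $j$, put $j=-1$ and use any integer $t\in(y,z)$.

By Lemma 2 (iv), the levels up to $j$ contribute at most $1/(1-q)$. Level $j+1$ contributes at most 1.

The interval $(y,z)$ contains at most one odd multiple of $2\cdot4^{j+1}$. Indeed, two of them would be centres of disjoint blocks of level $j+1$, and one of these blocks would avoid $x$, contradicting the choice of $j$. Hence $(y,z)$ contains at most two multiples of $4^{j+2}$. All endpoints at levels $j+2$ and above are such multiples, and different levels have different endpoints. So these levels contribute at most 2. □

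## 4 How quartet methods perform on the family

**Theorem 1** *For every finite set $\mathcal F$ of tests there is a constant $c_{\mathcal F}>0$ with the following property. For all large $n$ and every $\mathcal F$-method, there are a metric $d$, a tree metric $D$ and a number $\delta>0$ with $\|d-D\|\le\delta$, such that with probability at least $1-\exp(-n^{1/3}/4)$ the tree $\hat T$ returned on $d$*

(i) *fails to display some split with $\mu_D\ge c_{\mathcal F}\,\delta\log n$, and*

(ii) *has $\operatorname{fit}(\hat T,d)\ge c_{\mathcal F}\,\delta\log n\ge c_{\mathcal F}\operatorname{opt}(d)\log n$.*

**Proof.** *Choice of parameters.* Call a test *balanced* if it vanishes on all star matrices. Such a test is linear, since the zero matrix is a star matrix. Evaluate each balanced test in $\mathcal F$ on the indicators of the three quartet splits. Let $R$ be the set of all ratios $|\alpha_1/\alpha_2|$, where $\alpha_1,\alpha_2$ are nonzero values obtained from the same test. This set is finite and closed under inversion.

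Choose $q<1$ so close to 1 that, for each $\theta\in R$, the interval $(q^2\theta,\theta/q^2)$ contains no multiple of $1/2$ except possibly $\theta$. Then no interval $I$ in Lemma 3 meets $R$. The numbers $q$ and $K$ depend only on $\mathcal F$.

Let $H$ be the largest integer with $4^{3H}<n$. Then $H\ge\frac16\log_2n-1$ and $N\ge n^{1/3}/4$. Choose $h\in(1,2)^X$ so that the sums $h_y+h_z$ over distinct pairs are all different, and no unbalanced test vanishes on any ordered quartet of this star matrix. These conditions exclude only finitely many hyperplanes. For each marking define
$$d_{yz}=h_y+h_z+\eta\,\sigma_{yz},\qquad D_{yz}=h_y+h_z+\eta\,(\sigma^*_{yz}+K)\qquad(y\ne z),$$
where $\eta>0$ is small and is the same for all markings. Then $d$ is a metric and $D$ is a tree metric. By Lemma 4, $\|d-D\|\le\delta$ with $\delta=\eta K$.

*All markings give the same profile.* There are finitely many markings. So for small $\eta$, the rank order of the distances and the signs of the unbalanced tests are those of the star matrix.

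Now apply a balanced test to any ordering of a quartet $a<b<c<e$. A block containing one or three of these leaves contributes a star matrix to the quartet. A block containing none or all four contributes nothing. The test therefore has the value
$$\eta\,\big(\alpha_1w(\mathcal U)+\alpha_2w(\mathcal V)\big),$$
where $\alpha_1,\alpha_2$ are its values on the indicators of $ab|ce$ and $bc|ae$.

All weights are positive. So the sign is independent of the marking if one family is empty or if $\alpha_1\alpha_2\ge0$. Otherwise the sign is found by comparing $w(\mathcal S)/w(\mathcal O)$ with a fixed member of $R$. By Lemma 3 and the choice of $q$, this comparison is the same for all markings.

*Every tree fails for almost all markings.* Fix a tree $\hat T$ and root it at $\rho$. In each copy $Y$ there are consecutive leaves $y,y+1$ below different children of $\operatorname{lca}(Y)$. Select one such pair per copy.

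Put $z=N-\frac12$ if $y<N/2$, and $z=\frac12$ otherwise. The path from $y$ to $y+1$ and the path from $z$ to $\rho$ both pass through $\operatorname{lca}(Y)$. So $\hat T$ does not display the split $y,y+1\,|\,z,\rho$.

Suppose that $y$ is the mark of its copy. The integer $y+\frac12$ is an endpoint on at most one level, so at least $H-1$ blocks contain both $y$ and $y+1$. By Lemma 2 (i), each has weight greater than $q$. The blocks containing $z$ are centred at $0$ or $N$ and have radius at most $N/4$, so they contain neither $y$ nor $y+1$. No block contains $\rho$. Hence
$$\mu_d(y,y+1\,|\,z,\rho)\ge\eta\,q(H-1)=\frac{q(H-1)}K\,\delta .$$
By (1) and (2),
$$\mu_D(y,y+1\,|\,z,\rho)\ge\Big(\frac{q(H-1)}K-2\Big)\delta,\qquad \operatorname{fit}(\hat T,d)\ge\frac{q(H-1)}{2K}\,\delta .$$
These give (i) and (ii) for large $n$, with $c_{\mathcal F}=q/(12K)$.

Finally, choose the marks independently and uniformly. The profile is constant, so the output $\hat T$ is independent of the marks. The probability that no copy is marked at its selected leaf is
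$$(1-1/N)^{N^2}\le e^{-N}\le\exp(-n^{1/3}/4).$$
By averaging, some fixed marking has the stated property. □

The number $\delta$ is the same for all markings. So the theorem still holds if the method is told $\delta$, provided its tests are fixed beforehand.

Ties play no essential part. The indicators of bipartitions span all matrices on $X$. We may therefore add to every $d$ the same very small generic positive combination of them. Then no nonzero test vanishes, and the profiles remain equal.

The perturbed metrics also arise from sequences. Start each two-state site with the same state at all leaves. Independently for each bipartition of weight $\ell$ in $d$, flip the states on one side with probability $(1-e^{-2\ell})/2$. The corrected distances of [11] then converge almost surely to $d$, and their profile is eventually that of $d$. Under this small violation of the tree model, longer sequences do not remove the loss.

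## 5 A method that attains the bound

### 5.1 Definitions and preliminary material

Let $4\le s\le n$. An *$s$-system* consists of one tree on each $s$-element subset of $X$. It is *$\tau$-accurate* for a tree metric $D$, where $\tau\ge0$, if each of its trees displays every split on its leaves with $\mu_D>\tau$. By (1), the four-point splits of $d$ form a $2\|d-D\|$-accurate 4-system, if we use a star wherever there is no such split.

Fix a leaf $\rho$ and put $X'=X\setminus\{\rho\}$. For distinct $a,b,c\in X'$, say that $a,b$ *exclude* $c$ if every tree of the system containing $a,b,c,\rho$ displays $ab|c\rho$. For nonempty $A\subseteq X'$, let $\Gamma(A)$ consist of $A$ and all other leaves of $X'$ that some pair in $A$ fails to exclude. The map $\Gamma$ preserves inclusion. Write $\Gamma^j$ for its $j$th iterate, and put
$$m=\lfloor s/2\rfloor,\qquad J=\lceil\log_m 2n\rceil .$$

**Lemma 5** (i) *Let $A_1,\dots,A_k$ be nonempty subsets of $X'$, with $k\le m$ and consecutive sets intersecting. Then some $\Gamma(A_i)$ contains their union.*

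(ii) *If a walk on $X'$ has between 1 and $m^j$ edges, then it has an edge $ab$ such that $\Gamma^j(\{a,b\})$ contains all its vertices.*

**Proof.** Suppose (i) fails. For each $i$ choose $z_i$ in the union but outside $\Gamma(A_i)$. Also choose one point in each $A_i\cap A_{i+1}$. The set $Z$ of chosen points has at most $2k-1\le s-1$ elements. It has at least two, since $z_1$ lies in some $A_l$ and $z_l$ does not.

Take a tree of the system containing $Z\cup\{\rho\}$, and root it at $\rho$. The sets $A_i\cap Z$ cover $Z$, and consecutive ones intersect. So one of them contains leaves $a,b$ below different children of $\operatorname{lca}(Z)$. For this $i$, the tree does not display $ab|z_i\rho$. Thus $z_i\in\Gamma(A_i)$, a contradiction.

Claim (ii) is trivial for $j=0$. For $j>0$, cut the walk into at most $m$ consecutive walks, each with at most $m^{j-1}$ edges. By induction each lies in a set $\Gamma^{j-1}(\{a,b\})$ with $ab$ one of its edges. Apply (i) to these sets. □

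### 5.2 The algorithm

Start with the cluster $C=X'$. While some undivided cluster $C$ has at least two leaves:

- Form the graph $G_C$ on $C$ in which $ab$ is an edge when $C\not\subseteq\Gamma^J(\{a,b\})$.
- Divide $C$ into two clusters: one component of $G_C$, and the rest.

Return the resulting binary hierarchy, with $\rho$ attached to its root.

The graph $G_C$ is always disconnected. Otherwise it would have a walk through all of $C$ with fewer than $2n\le m^J$ edges, contradicting Lemma 5 (ii). The running time is polynomial in the size of the system, and the algorithm does not need to know $\tau$. The division by components follows Aho *et al.* [3], and the use of one leaf as a root follows [2].

### 5.3 Proof of correctness

**Theorem 2** *Let $D$ be a weighting of a tree $T$, and suppose the $s$-system is $\tau$-accurate for $D$. Then the output $\hat T$*

(i) *has a weighting $\hat D$ with $D\le\hat D\le D+2J\tau$ entrywise;*

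(ii) *displays every split with $\mu_D>2J\tau$;*

(iii) *contains the bipartition of every internal edge of $T$ longer than $\tau$.*

**Proof.** Root $T$ at $\rho$, and let $u(A)$ be the distance from $\rho$ to $\operatorname{lca}(A)$. Directly from the definitions,
$$u(A\cup A')=\min\{u(A),u(A')\}\quad\text{if }A\cap A'\ne\emptyset, \tag{4}$$
$$u(\{a,b\})-u(\{a,b,c\})=\max\{\mu_D(ab|c\rho),\,0\}. \tag{5}$$
If $a,b\in A$ fail to exclude $c$, then $\mu_D(ab|c\rho)\le\tau$. By (5), $u(\{a,b,c\})\ge u(A)-\tau$. By (4) it follows that $u(\Gamma(A))\ge u(A)-\tau$.

Suppose $a$ and $b$ are separated when $C$ is divided. Then $ab$ is not an edge of $G_C$, so $C\subseteq\Gamma^J(\{a,b\})$. Therefore
$$0\le u(\{a,b\})-u(C)\le J\tau. \tag{6}$$

Weight $\hat T$ by placing the vertex of each cluster $C$, including singletons, at distance $u(C)$ from $\rho$. The edge lengths are non-negative, and distances to $\rho$ are preserved. For $a,b,C$ as above,
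$$\hat D_{ab}-D_{ab}=2\big(u(\{a,b\})-u(C)\big).$$
This proves (i). It follows that $\mu_{\hat D}\ge\mu_D-2J\tau$, which proves (ii).

For (iii), let $A$ be the set of leaves below such an edge. Every pair in $A$ excludes every leaf of $X'\setminus A$, so $\Gamma(A)=A$. Hence $A$ is a clique of $G_C$ for every cluster $C$ that properly contains it. So $A$ stays together until it is itself a cluster. □

Taking $s=4$ gives the counterpart of Theorem 1.

**Corollary 1** *From the four-point splits of $d$ alone, one can compute in polynomial time a tree $\hat T$ with*
$$\operatorname{fit}(\hat T,d)\le\big(1+4\lceil\log_22n\rceil\big)\operatorname{opt}(d).$$
*If $d$ is within $\delta$ of a weighted tree, then $\hat T$ keeps all its edges longer than $2\delta$, and displays all its splits with middle path longer than $4\delta\lceil\log_22n\rceil$.* □

### 5.4 A test tuned to the error

Theorem 1 requires the tests to be fixed before $\delta$. The following variant of the method of [3] shows that this restriction is necessary.

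**Theorem 3** *Let $\|d-D\|\le\delta$ for a tree metric $D$. From the list of splits with $\mu_d>2\delta$, one can compute in polynomial time a tree $\hat T$ with $\operatorname{fit}(\hat T,d)\le9\delta$ that displays every split with $\mu_D>8\delta$.*

**Proof.** Run the same algorithm, but let $ab$ be an edge of $G_C$ when $\mu_d(ab|c\rho)>2\delta$ for some $c\in C\setminus\{a,b\}$.

For an edge $ab$, (1) and (5) give $u(\{a,b\})>u(C)$. By (4), $G_C$ is therefore disconnected. For a non-edge, (1) gives $\mu_D(ab|c\rho)\le4\delta$ for all such $c$. By (4) and (5), inequality (6) then holds with $4\delta$ in place of $J\tau$. The conclusions follow as in Theorem 2. □

## 6 Extension to larger subtrees

Let $\kappa(n,s)$ be the infimum of the numbers $\kappa$ for which some deterministic method has the following guarantee. Whenever its input $s$-system is 1-accurate for a tree metric $D$, its output displays every split with $\mu_D>\kappa$. By scaling, the corresponding threshold for $\tau$-accurate systems is $\kappa(n,s)\,\tau$.

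Here the small trees need not come from a distance matrix. This makes a lower bound much easier to construct than in Section 3, and lets us find the leading constant.

**Theorem 4** *For $s\ge4$ and $n>8s$,*
$$2\log_{2s}\frac n{8s}\ \le\ \kappa(n,s)\ \le\ 2\big\lceil\log_{\lfloor s/2\rfloor}2n\big\rceil .$$
*The lower bound holds even when $D$ is a weighting of a caterpillar. In particular, $\kappa(n,s)=(2+o(1))\log n/\log s$ when $s\to\infty$ and $s=n^{o(1)}$.*

**Proof.** The upper bound is Theorem 2 (ii).

For the lower bound, place the leaves at unit spacing on a circle of length $n$. Write $|y-z|$ for distance along the circle, and put $\beta=2s$. On each $s$-element set take the single linkage tree. Its clusters are the components, over all $r\ge0$, of the graph joining points at distance at most $r$. This system has the following property.

(∗) *If $a,b$ are within distance $r$ of a point $p$, and $c,e$ are farther than $\beta r$ from $p$, then every tree of the system containing these leaves displays $ab|ce$.*

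Indeed, the component of $a$ at threshold $2r$ contains $b$, and stays within $r+2r(s-1)<\beta r$ of $p$.

Let $\hat T$ be the output of the method on this system. Choose an internal vertex $o$ such that every component of $\hat T-o$ has at most $n/2$ leaves. Call the midpoint of two consecutive leaves a *cut* if they lie in different components. The cuts divide the circle into arcs of length at most $n/2$. So there are cuts $p,p'$ with $|p-p'|\ge n/4$.

Put $M=n/(8\beta)$, which exceeds $\frac12$. With $\log^+=\max\{\log,0\}$, define
$$\pi(y)=\log_\beta^+\frac M{|y-p'|}-\log_\beta^+\frac M{|y-p|},\qquad D_{yz}=2+\big|\pi(y)-\pi(z)\big|\quad(y\ne z).$$
At most one term of $\pi(y)$ is nonzero. The matrix $D$ comes from a caterpillar in which leaf $y$ is attached at position $\pi(y)$ on the spine.

We check that the system is 1-accurate for $D$. Let $\mu_D(ab|ce)>1$. After exchanging the pairs if necessary,
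$$t:=\max\{\pi(a),\pi(b)\}<\min\{\pi(c),\pi(e)\}-1 .$$
Either $t<0$, or $\pi(c)$ and $\pi(e)$ are both positive. By the symmetry between $p$ and $p'$, we may assume $t<0$. Then $a$ and $b$ are within $r=M\beta^t$ of $p$. Let $y\in\{c,e\}$.

- If $\pi(y)\le0$, then $|y-p|\ge M\beta^{\pi(y)}>\beta r$.
- If $\pi(y)>0$, then $|y-p|\ge n/4-M=(2\beta-1)M>\beta r$.

So (∗) applies.

Finally, the two leaves next to $p$ and the two next to $p'$ form a split with
$$\mu_D=2\log_\beta 2M=2\log_{2s}\frac n{8s}.$$
In $\hat T$ the paths of both pairs pass through $o$, so this split is not displayed. □

## 7 Summary and future research

The table gives the length of middle path above which a quartet split can be guaranteed, with no lower bound on the edge lengths.

| Information used | Worst-case threshold |
|---|---|
| Distances with error at most $\delta$ [2, 11] | at most $8\delta$ |
| Splits whose margin exceeds $2\delta$ | at most $8\delta$ |
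| Four-point splits, with or without the rank order and a fixed finite set of tests | $\Theta(\delta\log n)$ |
| A $\tau$-accurate $s$-system (deterministic methods, $s\to\infty$, $s=n^{o(1)}$) | $(2+o(1))\,\tau\log n/\log s$ |

Thus the guarantee of [11] for the Naive Method extends to inconsistent splits and non-binary trees with the loss of one logarithm, and no method reading the same information can lose less in order of magnitude.

These are worst-case results in the $L_\infty$ framework. They give no lower bound on sequence length when the data are generated exactly by a Markov model on a tree. Whether random sampling error alone can force a similar loss is open.

Two further questions remain. The first is the leading constant for four-point splits, where Theorem 1 and Corollary 1 differ by a constant factor. The second concerns the exact tree-likeness scores of [14]. Our construction conceals any fixed rounding of these scores, but not their exact values, and we do not know whether the splits together with the exact scores permit a constant approximation ratio.
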